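\documentclass[10pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ed}{\mathcal{E}_{\mathrm{det}}}
\newcommand{\Er}{\mathcal{E}_{\mathrm{rand}}}
\DeclareMathOperator{\exc}{exc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bfseries Partial Self-supervision under Cyclic Symmetry:\\[2pt]
A $\log R/\log\log R$ Threshold for Typical Sampling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

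\begin{document}
\maketitle

\begin{abstract}
\noindent
In sparse-view tomography, an object is reconstructed from $k$ out of $M$ views. Walder et al.\ showed that the optimal reconstruction can be learned from training scans on one fixed, incomplete set of views, provided that symmetric copies of this set cover the measurement domain. We study how small such a training scan can be. We assume a distribution invariant under cyclic shifts of the views, conditionally unbiased targets and unlimited training data. The undersampling factor $R=M/k$ tends to infinity, with $k\geq R^\alpha$ for a fixed $\alpha>0$. For every input set, a training scan of $101\,k\log R/\log\log R$ views, drawn once at random and then kept fixed, gives vanishing expected relative excess risk for every such distribution. For typical input sets, almost none of the views are then covered. The order is optimal: for typical input sets and $\frac1{11}k\log R/\log\log R$ views, no method is asymptotically better in the worst case than returning the mean. For deterministic designs, typical input sets and $\alpha>1/2$, the optimal order is instead $k\sqrt R$. The lower bounds use views of large dimension and can be realized by the Radon transform.
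\end{abstract}

\section{Introduction}

We consider inverse problems whose full measurement consists of $M$ views, indexed by the cyclic group $G=\Z/M\Z$. Let $X$ be the unknown image, $A$ the forward operator and $Z=AX=(Z_x)_{x\in G}$ the clean measurement. At deployment one observes
\begin{equation}\label{eq:ip}
Y_x=Z_x+\epsilon_x,\qquad x\in I,
\end{equation}
on a prescribed input set $I\subseteq G$ of size $k$. We call $R=M/k$ the undersampling factor. The aim is to learn the minimum mean squared error estimator $\E[Z\mid Y_I]$ without ever acquiring all views. In computed tomography (CT), rotating the object shifts the views, so a rotation-invariant image distribution makes the law of $Z$ shift-invariant. We ask how much larger than the deployment scan a training scan must be when this invariance is the only structure known. We call the ratio of the two sizes the \emph{overhead}.

\paragraph{Self-supervised reconstruction:}
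Measurement splitting trains a network to predict one part of the data from another \cite{yaman,millard}. Equivariant imaging \cite{chen} uses invariance to learn from a single incomplete operator. The sensing theorems of \cite{sensing} bound the number of measurements needed to identify an invariant signal set; their sufficient conditions concern low-dimensional sets and generic operators. Equivariant splitting \cite{sechaud} recovers the conditional expectation for general invariant distributions under a rank condition. For sampling operators, that condition says that the transformed masks containing the input set together cover every coordinate. We refer to \cite{survey} for a survey.

\paragraph{Partial self-supervision:}
Our starting point is ELIPPS, introduced by Walder, Haltmeier, Neumann, Gruber and Hwang \cite{elipps} as an extension of \cite{walder}. There, each training input comes with targets on a fixed supervision set $S$. If a group of $L$ symmetries preserves $I$ and the copies of $S$ cover the domain evenly, masked regression over equivariant maps recovers the conditional expectation \cite[Theorem~2.11]{elipps}. Coverage requires $S$ to contain at least a fraction $1/L$ of all measurements, and the stability result \cite[Theorem~2.17]{elipps} gives no control on uncovered coordinates. For equispaced input views, shifts give overhead $1+R/k$. A typical input set, however, is preserved by no nontrivial shift, and this argument then needs every view. It leaves open whether coverage is a requirement of the learning problem or only of the masked loss.

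\paragraph{Main contributions:}
We determine the optimal order of the overhead over all learners with access to the law of the training data. Let $R\to\infty$ and $k\geq R^\alpha$ for a fixed $\alpha>0$. Errors are excess risks in the measurement domain, relative to the signal variance. Worst cases are taken over shift-invariant distributions with unbiased targets and views of any dimension. \emph{Typical} refers to all but a fraction $3/M$ of the input sets of size $k$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $I$, a design drawn once at random, with overhead $O(\log R/\log\log R)$, has vanishing expected error (Theorem~\ref{thm:upper}). For typical $I$, it covers only a fraction $R^{-1+o(1)}$ of the views.
\item For typical $I$, every random design with overhead at most a small constant times $\log R/\log\log R$ has worst-case error $1-o(1)$, whatever the learner (Theorem~\ref{thm:lower}).
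\item For a deterministic design, the worst-case error is at least the uncovered fraction of views (Theorem~\ref{thm:det}). For typical $I$ and $\alpha>1/2$, the optimal deterministic overhead is of order $\sqrt R$.
\end{enumerate}
Corollary~\ref{cor:main} collects these statements with explicit constants. In (i) all training samples are acquired on the same views, as in \cite{elipps}. The only requirement is that the distribution does not depend on the random draw.

The upper bound rests on the observation that two regressions, averaged over random triples of offsets, approximate a shift of the signal up to a factor that can be normalized away. These learned shifts carry supervision to uncovered views. The lower bound uses a positive definite staircase function to build Gaussian data in which the shifts are visible only after their eigenvalues have been rounded.

\paragraph{Related techniques:}
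The closest earlier results on the size of a design concern Toeplitz covariance estimation. Sparse rulers give a square-root law for general covariances \cite{romero}, and random patterns need fewer entries for nearly low-rank ones \cite{eldar,lawrence}. Our target is a nonlinear function of $k$ views, and we make no rank assumption. The proof of (i) uses label propagation \cite{zhu} with an operator-valued Laplacian \cite{singer} on a random Cayley graph \cite{alon}. It borrows the comparison with the scalar heat kernel, known as Kato's inequality \cite{dodziuk}, and the control of large eigenvalues by return probabilities \cite{arora}. The triples $(w,w',w+w')$ are familiar from linearity testing \cite{blum}. Both lower bounds use additive secret sharing \cite{karnin}.

\section{Limits of Incomplete Self-Supervised Learning}

\subsection{Preliminaries}

Views take values in a separable real Hilbert space $\V$, for example $\R^b$ for a detector with $b$ bins. A \emph{model} consists of $\V$ and three square-integrable random elements of $\V^G$: the clean measurement $Z$, the input acquisition $Y$ and the target acquisition $Y'$. Every model is required to satisfy the following.

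\begin{condition}\label{cond}
\leavevmode
\begin{enumerate}[label=(A\arabic*),nosep]
\item\label{a1} For every $t\in G$, the family $(Z_{x+t},Y_{x+t})_{x\in G}$ has the same law as $(Z_x,Y_x)_{x\in G}$.
\item\label{a2} $\E[Y'_x\mid Z,Y]=Z_x$ for every $x\in G$.
\item $\sigma^2:=\E\|Z_0-\E Z_0\|^2>0$.
\end{enumerate}
\end{condition}

Assumptions \ref{a1} and \ref{a2} correspond to the invariance and noise assumptions of \cite{elipps}, except that $I$ need not be invariant. We write $Y^{(t)}=(Y_{i+t})_{i\in I}$ for the input window at offset $t$, so $Y^{(0)}=Y_I$. The \emph{relative excess risk} of a predictor $g=(g_j)_{j\in G}$ is
\[
\exc(g)=\frac1{M\sigma^2}\sum_{j\in G}\E\bigl\|g_j(Y_I)-\E[Z_j\mid Y_I]\bigr\|^2 .
\]
This is the amount by which $\E\|g(Y_I)-Z\|^2$ exceeds its minimum, divided by $M\sigma^2$. The constant predictor $\E Z$ has $\exc\leq1$.

\begin{definition}[Designs and learners]
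A \emph{design} is a pair $(U,S)$ of subsets of $G$ with $I\subseteq U$. Its training data are $(Y_U,Y'_S)$ and its overhead is $(|U|+|S|)/k$. A \emph{learner} is a measurable rule that maps the law of the training data to a predictor. We set
\[
\Ed(I,\rho)=\inf\ \sup_{\text{models}}\exc(\hat g),
\qquad
\Er(I,\rho)=\inf\ \sup_{\text{models}}\E\exc(\hat g),
\]
where $\hat g$ is the learned predictor. The first infimum is over designs of overhead at most $\rho$ and learners. The second is over random choices of such a pair, made independently of the model, and the expectation refers to this choice.
\end{definition}

ELIPPS uses $U=I$. If both acquisitions have the same noise law, conditionally independent across views, then the views in $U\setminus I$ are simply further supervision views. A learner that knows the training law can sample from it, so our lower bounds also apply to algorithms using any finite training set.

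\begin{definition}[Coverage]
For $H\subseteq G$ let $D(H)=\{t\in G: I+t\subseteq H\}$. The \emph{offsets} and the \emph{covered views} of a design $(U,S)$ are
\[
D=D(H),\qquad C=H-D,\qquad\text{where } H=U\cup S .
\]
\end{definition}

Thus $j$ is covered exactly when some shift of $I\cup\{j\}$ is measured. We always have $0\in D$ and $I\subseteq C$. The conditions in \cite{elipps,sechaud} imply $C=G$. The number of offsets is controlled by the self-overlap $\mu(I)=\max_{d\neq0}|I\cap(I+d)|$.

\begin{lemma}[Few offsets]\label{lem:offsets}
If a design has overhead at most $\rho$ and $2\rho\mu(I)\leq k$, then $|D|\leq2\rho$ and $|C|\leq\rho k|D|\leq2\rho^2k$.
\end{lemma}

\begin{proof}
The function $u=\sum_{t\in D}1_{I+t}$ is supported in $H$, and $|H|\leq\rho k$. By the Cauchy--Schwarz inequality,
\[
(k|D|)^2\leq\rho k\sum_xu(x)^2\leq\rho k\bigl(k|D|+\mu(I)|D|^2\bigr).
\]
Hence $k|D|\leq\rho k+k|D|/2$. The second claim follows from $|C|\leq|H||D|$.
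\end{proof}

\begin{lemma}[Typical input sets]\label{lem:typical}
All but a fraction $3/M$ of the sets $I\subseteq G$ of size $k$ satisfy
\begin{equation}\label{eq:typical}
\mu(I)\leq\max\{9k/R,\ 6\log_2M\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be uniformly random and $r=\lceil\max\{3k^2/M,2\log_2M\}\rceil$. For $d\neq0$, the pairs $(x,x-d)$ are the edges of disjoint cycles. They can therefore be split into three classes, each consisting of at most $M/2$ disjoint pairs. The probability that at least $r$ pairs of a given class lie in $I$ is at most
\[
\Bigl(\frac{eM}{2r}\Bigr)^r\Bigl(\frac kM\Bigr)^{2r}\leq2^{-r}\leq M^{-2}.
\]
A union bound over $d$ and the classes gives $\mu(I)\leq3(r-1)$ with probability at least $1-3/M$.
\end{proof}

We call $I$ \emph{typical} if it satisfies \eqref{eq:typical}. The next lemma stores a message in each window so that it can be read only when the whole window is measured. Let $\mathbb T=\R/\Z$.

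\begin{lemma}[Hiding messages in windows]\label{lem:hide}
Let $\eta>0$, and let $(W_t,\zeta_t)_{t\in G}$ have a shift-invariant law, where $W_t\in\mathbb T^G$ and $\zeta_t\in\R$ has variance one. There is a model with $\V=\R^{1+2kM}$, $Y=Y'=Z$ and $\sigma^2\leq1+\eta$, in which the first coordinate of $Z_x$ is $\zeta_x$, such that for every $H\subseteq G$:
\begin{enumerate}[label=(\alph*),nosep]
\item $(W_{D(H)},\zeta_H)$ is a function of $Z_H$;
\item the conditional law of $Z_H$ given $(W,\zeta)$ is a function of $(W_{D(H)},\zeta_H)$.
\end{enumerate}
Neither function depends on the law of $(W,\zeta)$.
\end{lemma}

\begin{proof}
Given $(W,\zeta)$, and independently for each $t$, draw shares $(s_{t,i})_{i\in I}$ in $\mathbb T^G$ uniformly subject to $\sum_is_{t,i}=W_t$. Embed each circle in $\R^2$ with radius $\sqrt{\eta/(kM)}$ and put
\[
Z_x=\bigl(\zeta_x,\ (s_{x-i,i})_{i\in I}\bigr).
\]
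This family has a shift-invariant law, and $1\leq\sigma^2\leq1+\eta$. The share $s_{t,i}$ is stored in view $t+i$. If $t\in D(H)$, then $Z_H$ contains all shares of $W_t$, which gives (a). Otherwise at least one share is missing, and those present are independent and uniform whatever the value of $W_t$. This gives (b).
\end{proof}

We will apply the lemma to pairs of laws under which $(W_{D(H)},\zeta_H)$ has the same distribution, where $H=U\cup S$. By (b), the two models then have the same training law and the same law of $Z_I$. A learner therefore returns the same $\hat g$ for both. Let $h_j$ and $h'_j$ be the regression functions of $\zeta_j$ on $Z_I$ in the two models. The parallelogram inequality shows that the two excess risks satisfy
\begin{equation}\label{eq:twopoint}
\frac{\exc(\hat g)+\exc'(\hat g)}2\geq\frac1{4(1+\eta)M}\sum_{j\in G}\E\,|h_j(Z_I)-h'_j(Z_I)|^2 .
\end{equation}
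For randomized learners the same holds in expectation.

\subsection{Deterministic designs}

Full coverage is possible for every input set at overhead $O(\sqrt R)$. The construction combines the two-scale sparse ruler with the invariance argument of \cite{elipps,sechaud}.

\begin{proposition}[Exact learning for arbitrary input sets]\label{prop:exact}
For every $I$ we have $\Ed(I,2\sqrt R+2)=0$.
\end{proposition}

\begin{proof}
Let $m=\lceil\sqrt R\rceil$, $U=I+\{0,\dots,m-1\}$ and $S=\{am-1:1\leq a\leq\lceil M/m\rceil\}$. The overhead is at most $m+(M/m+1)/k\leq2\sqrt R+2$. For each $j$ choose $t(j)\in\{0,\dots,m-1\}$ with $j+t(j)\in S$. By \ref{a2} and then \ref{a1},
\[
\sum_j\E\bigl\|g_j(Y^{(t(j))})-Y'_{j+t(j)}\bigr\|^2=\E\|g(Y_I)-Z\|^2+\text{const}
\]
for every square-integrable $g$. The left side is determined by the training law, and the right side is minimized by the conditional expectation.
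\end{proof}

If the distribution may depend on the design, nothing can be guaranteed on uncovered views.

\begin{theorem}[Necessity of coverage for deterministic designs]\label{thm:det}
For every input set, design and learner, the supremum of $\exc(\hat g)$ over all models is at least $1-|C|/M$. In particular, if $\rho\geq1$ and $2\rho\mu(I)\leq k$, then
\[
\Ed(I,\rho)\geq1-2\rho^2/R .
\]
\end{theorem}

\begin{proof}
Let the $\zeta_x$ be independent uniform signs. Define two families of messages by $W_t^\pm(j)=(1\mp\zeta_{t+j})/4$ for $j\notin C$ and $W_t^\pm(j)=0$ for $j\in C$, and apply Lemma~\ref{lem:hide} to each.

If $t\in D$ and $j\notin C$, then $t+j\notin H$. Reversing all signs outside $H$ therefore turns $(W_D^+,\zeta_H)$ into $(W_D^-,\zeta_H)$, so these have the same law. For $j\notin C$, the variable $\zeta_j$ equals $\cos(2\pi W_0(j))$ in the first model and $-\cos(2\pi W_0(j))$ in the second. Since $W_0$ is the same function of $Z_I$ in both, $|h_j-h'_j|=2$ almost surely. By \eqref{eq:twopoint}, one of the models has excess risk at least $(1-|C|/M)/(1+\eta)$. Let $\eta\to0$, and use Lemma~\ref{lem:offsets} for the last assertion.
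\end{proof}

\subsection{Learning without coverage}

Fix an integer $m\geq1$. Draw $v_l,w_l,w'_l$ for $1\leq l\leq m$ and $x_1,\dots,x_k$ independently and uniformly from $G$, and set
\begin{equation}\label{eq:design}
D_0=\{0\}\cup\{v_l,\ w_l,\ w'_l,\ w_l+w'_l:1\leq l\leq m\},\qquad
U=I+D_0,\qquad S=\{x_1,\dots,x_k\}.
\end{equation}
This design has overhead at most $4m+2$.

\begin{theorem}[Learning from one random design]\label{thm:upper}
Let $\theta=m^{-1/24}$. For every input set $I$ there is a learner for the design \eqref{eq:design} such that, for every model satisfying Condition~\ref{cond},
\[
\E\exc(\hat g)\leq8\theta+\frac{e^m}{\theta^2k}+R\,(2e\theta)^m .
\]
\end{theorem}

In the rest of this subsection, expectations of operators and of their norms refer to the draw \eqref{eq:design}. The mean $\E Z_0=\E Y'_{x_1}$ is known to the learner. We subtract it from the targets and add it to the output, so we may assume that it vanishes.

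\paragraph{Regression operators:}
Let $\mathcal L$ be the Hilbert space of square-integrable $\V$-valued functions of $(Z,Y)$. By \ref{a1}, shifting the argument defines a group of unitary operators $T_t$ on $\mathcal L$ with $T_tZ_x=Z_{x+t}$ and $T_t\,\varphi(Y_I)=\varphi(Y^{(t)})$. Let $\Pi$ be conditional expectation given $Y_I$. Then $\Pi_t=T_t\Pi T_{-t}$ is conditional expectation given $Y^{(t)}$. The average
\[
K=\frac1M\sum_{t\in G}\Pi_t
\]
satisfies $0\preceq K\preceq1$ and commutes with every $T_t$. The learner knows neither $T_t$ nor $K$. It can, however, apply
\[
\Lambda_{a,b}=T_a\Pi T_{-b},\qquad a,b\in D_0,
\]
to any function of $Y_U$: it regresses that function on window $b$ and evaluates the resulting regression function on window $a$. The key identity is
\begin{equation}\label{eq:triple}
\Lambda_{w+w',\,w'}\,\Lambda_{v,\,w}=\Pi_{w+w'}\,\Pi_{w+v}\,T_v .
\end{equation}
If $v$ is fixed and $w,w'$ are independent and uniform, then so are $w+w'$ and $w+v$. The mean of \eqref{eq:triple} is therefore $K^2T_v$. The same triples serve all shifts $v$, which keeps the number of windows linear in $m$.

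\paragraph{The learner:}
Put $\tau=\theta^8$ and define
\[
B_v=\frac1m\sum_{l=1}^m\Lambda_{w_l+w'_l,\,w'_l}\Lambda_{v,\,w_l},\qquad
\hat T_v=B_v(B_v^*B_v+\tau^2)^{-1/2},\qquad
\hat K=\frac1m\sum_{l=1}^m\Pi_{w_l}.
\]
Each $\hat T_v$ is a contraction. Equip $\mathcal L^G$ with the norm $\|f\|^2=\frac1M\sum_j\|f_j\|^2$, and let $\Pi$ act on it componentwise. Define the self-adjoint contraction
\[
(\mathbf Tf)_j=\frac1{2m}\sum_{l=1}^m\bigl(\hat T_{v_l}f_{j-v_l}+\hat T_{v_l}^*f_{j+v_l}\bigr),
\]
and let $P$ be its spectral projection for the interval $[1-\theta^2,1]$. The learned predictor is
\begin{equation}\label{eq:learner}
\hat g=\Pi Pf^S,\qquad
f^S_j=\frac Mk\,\#\{i:x_i=j\}\,f_j,\qquad
f_j=(\hat K+\theta)^{-1}\hat KZ_j .
\end{equation}
The vector $f^S$ vanishes outside the supervised views, and $P$ spreads it over all views.

\begin{lemma}[Only training data are used]\label{lem:learnable}
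The predictor \eqref{eq:learner} is determined by the draw \eqref{eq:design} and the law of $(Y_U,Y'_S)$.
\end{lemma}

\begin{proof}
Let $\mathcal U\subseteq\mathcal L$ be the subspace of functions of $Y_U$. For $a,b\in D_0$, both $\Lambda_{a,b}$ and its adjoint $\Lambda_{b,a}$ preserve $\mathcal U$, and their restrictions are determined by the law of $Y_U$. These properties persist under sums, products, adjoints and the functional calculus. They therefore hold for $\Pi$, $\hat K$ and $\hat T_{v_l}$ on $\mathcal U$, and for $P$ on $\mathcal U^G$. Finally, for $j\in S$, \ref{a2} gives $\hat KZ_j=\frac1m\sum_l\E[Y'_j\mid Y^{(w_l)}]$. This element of $\mathcal U$ is determined by the training law, and hence so is $f^S$.
\end{proof}

We compare $f$ with the vector $f^\circ$ given by
\[
f^\circ_j=(K+\theta)^{-1}KZ_j=T_jf^\circ_0 ,
\]
which does not depend on the draw. Note that $\|f_j\|\leq\sigma$ and $\|f_j^\circ\|\leq\sigma$.

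\begin{lemma}[Accuracy of the learned shifts]\label{lem:shift}
For all fixed $v,j\in G$,
\[
\bigl(\E\|(\hat T_v-T_v)f_j^\circ\|^2\bigr)^{1/2}\leq\tfrac32\theta^3\sigma,
\qquad
\bigl(\E\|f_j-f_j^\circ\|^2\bigr)^{1/2}\leq\theta^{11}\sigma .
\]
\end{lemma}

\begin{proof}
For a random operator $B$ put $\|B\|_*=\sup_{\|y\|\leq1}(\E\|By\|^2)^{1/2}$, where $y$ is deterministic. We use two elementary facts. An average of $m$ independent, identically distributed contractions differs from its mean by at most $m^{-1/2}=\theta^{12}$ in this norm. Also, $\|B'BB''\|_*\leq c\,\|B\|_*\|B''\|$ whenever $B''$ is deterministic and $\|B'\|\leq c$ for every draw.

Consider the self-adjoint operators on $\mathcal L\oplus\mathcal L$
\[
\mathbf B=\begin{pmatrix}0&B_v\\B_v^*&0\end{pmatrix},\qquad
\mathbf B_0=\begin{pmatrix}0&K^2T_v\\K^2T_{-v}&0\end{pmatrix}.
\]
By \eqref{eq:triple} and the first fact, $\|\mathbf B-\mathbf B_0\|_*\leq\theta^{12}$. After complexification, the resolvent identity
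\[
(\mathbf B\pm\mathrm ia)^{-1}-(\mathbf B_0\pm\mathrm ia)^{-1}
=(\mathbf B\pm\mathrm ia)^{-1}(\mathbf B_0-\mathbf B)(\mathbf B_0\pm\mathrm ia)^{-1}
\]
and the second fact bound this difference by $\theta^{12}/a^2$ for $a>0$. Now write
\[
\chi(x):=\frac{x}{\sqrt{x^2+\tau^2}}
=\frac1\pi\int_0^\infty\Bigl(\frac1{x+\mathrm ia(u)}+\frac1{x-\mathrm ia(u)}\Bigr)du,
\qquad a(u)=\sqrt{\tau^2+u^2}.
\]
Integration gives $\|\chi(\mathbf B)-\chi(\mathbf B_0)\|_*\leq\theta^{12}/\tau=\theta^4$. The upper right blocks of these two operators are $\hat T_v$ and $\chi(K^2)T_v$, so
\[
\|\hat T_v-\chi(K^2)T_v\|_*\leq\theta^4 .
\]
For $\kappa\in[0,1]$ we have $\chi(\kappa^2)\geq\kappa^2/(\kappa^2+\tau)$, and thus
\[
0\leq\bigl(1-\chi(\kappa^2)\bigr)\frac{\kappa}{\kappa+\theta}
\leq\frac{\tau\kappa}{\theta(\kappa^2+\tau)}\leq\frac{\sqrt\tau}{2\theta}=\frac{\theta^3}2 .
\]
Since $K$ commutes with $T_v$, this yields $\|(\chi(K^2)T_v-T_v)f^\circ_j\|\leq\theta^3\sigma/2$. Adding the two estimates proves the first claim.

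For the second, write
\[
f_j-f_j^\circ=\theta(\hat K+\theta)^{-1}(\hat K-K)(K+\theta)^{-1}Z_j
\]
and use $\|\hat K-K\|_*\leq\theta^{12}$.
\end{proof}

The next lemma shows that $P$ nearly preserves $f^\circ$ and removes most of the error caused by sampling only $k$ targets.

\begin{lemma}[Bias and variance of the projection]\label{lem:projection}
We have
\[
\E\|(1-P)f^\circ\|^2\leq\tfrac32\theta\sigma^2,
\qquad
\E\|P(f^S-f)\|^2\leq\Bigl(\frac{e^m}{\theta^2k}+R(2e\theta)^m\Bigr)\sigma^2 .
\]
\end{lemma}

\begin{proof}
Since $T_vf^\circ_{j-v}=f^\circ_j$,
\[
\langle f^\circ,(1-\mathbf T)f^\circ\rangle
=\frac1{mM}\sum_{l,j}\bigl\langle f_j^\circ,(T_{v_l}-\hat T_{v_l})f^\circ_{j-v_l}\bigr\rangle .
\]
The $v_l$ are independent of the triples, so Lemma~\ref{lem:shift} bounds the expectation by $\frac32\theta^3\sigma^2$. The first claim follows from $1-P\preceq\theta^{-2}(1-\mathbf T)$.

For the second claim, condition on all $v_l,w_l,w'_l$, which fixes $P$ and $f$. Then $f^S$ is the average of $k$ independent vectors with mean $f$. Each has a single nonzero entry $Mf_x$ at a uniform position $x$. Writing $P_{xx}$ for the diagonal blocks of $P$, the conditional variance of $Pf^S$ is at most
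\begin{equation}\label{eq:var}
\frac1k\sum_{x\in G}\langle f_x,P_{xx}f_x\rangle\leq\frac{\sigma^2}k\sum_{x\in G}\|P_{xx}\| .
\end{equation}
The block $(\mathbf T^n)_{xx}$ is a sum of contractions with weights $(2m)^{-n}$, one for each closed walk of length $n$ with steps $\pm v_l$. Its norm is therefore at most the return probability of this walk,
\[
\|(\mathbf T^n)_{xx}\|\leq\frac1M\sum_{\xi\in G}\lambda(\xi)^n,
\qquad\lambda(\xi)=\frac1m\sum_{l=1}^m\cos\frac{2\pi\xi v_l}M .
\]
With $s=m/\theta^2$ we have $0\preceq P\preceq e^me^{-s(1-\mathbf T)}$. Expanding $e^{s\mathbf T}$ in its power series gives
\[
\sum_x\|P_{xx}\|\leq e^m\sum_{\xi\in G}\prod_{l=1}^m\exp\Bigl(-\theta^{-2}\Bigl(1-\cos\frac{2\pi\xi v_l}M\Bigr)\Bigr).
\]
The $m$ factors are independent. If $\xi$ has order $q$, then $\xi v_l/M$ is uniform on the multiples of $1/q$ in $\mathbb T$. Since $1-\cos2\pi u\geq8u^2$ for $|u|\leq1/2$, each factor has mean at most
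\[
\frac1q+\int_\R e^{-8u^2/\theta^2}\,du\leq\frac1q+\theta .
\]
At most $\theta^{-2}$ elements of $G$ have order $q\leq1/\theta$, and for these we bound the product by one. Hence
\[
\E\sum_x\|P_{xx}\|\leq e^m\bigl(\theta^{-2}+M(2\theta)^m\bigr).
\]
Inserting this in \eqref{eq:var} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:learnable}, \eqref{eq:learner} defines a learner. Regarding $Z$ as an element of $\mathcal L^G$, we have $\sigma^2\exc(\hat g)=\|\hat g-\Pi Z\|^2$ and
\[
\hat g-\Pi Z=\Pi P(f^S-f)+\Pi P(f-f^\circ)-\Pi(1-P)f^\circ-\Pi(Z-f^\circ).
\]
With $y=\theta(K+\theta)^{-1}Z_0$, the last term satisfies
\[
\|\Pi(Z-f^\circ)\|^2=\frac1M\sum_j\|\Pi T_jy\|^2=\langle y,Ky\rangle\leq\frac\theta4\sigma^2,
\]
because $\kappa\theta^2/(\kappa+\theta)^2\leq\theta/4$. By Lemmas~\ref{lem:shift} and~\ref{lem:projection}, the sum of the last three terms has mean square at most
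\[
\bigl(\theta^{11}+\sqrt{3\theta/2}+\sqrt\theta/2\bigr)^2\sigma^2\leq8\theta\sigma^2 .
\]
These terms do not depend on the $x_i$, while the first term has mean zero with respect to the $x_i$. The cross term therefore vanishes, and Lemma~\ref{lem:projection} bounds the first term.
\end{proof}

\begin{remark}[Finitely many regressions]
The operators $\hat T_v$ and $(\hat K+\theta)^{-1}$ are norm limits of polynomials in the $\Lambda_{a,b}$, and $P$ is a strong limit of polynomials in $\mathbf T$. For each model, $\hat g$ can thus be approximated arbitrarily well by finitely many population least-squares regressions, each with a single window as input.
\end{remark}

\subsection{A matching lower bound}

The models in Theorem~\ref{thm:det} depend on the design. Against random designs we need one family of models that is hard for all small designs simultaneously. It is built from a positive definite function that is close to a character but constant on most of each interval of a fine grid. Write $\mathbf e(u)=\exp(2\pi\mathrm iu)$, and let $\|u\|_{\mathbb T}$ be the distance from $u$ to $\Z$.

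\begin{lemma}[A positive definite staircase]\label{lem:stair}
Let $\eta,\omega\in(0,1/4]$ and let $N\geq1/(\eta\omega^2)$ be an integer. There are $p_n\geq0$, $n\in\Z$, with $\sum_np_n=1$ and $p_1\geq1-2\eta$, such that $F(u)=\sum_np_n\mathbf e(nu)$ is constant on each interval
\[
\bigl[(a+\omega)/N,\ (a+1-\omega)/N\bigr],\qquad a\in\Z .
\]
\end{lemma}

\begin{proof}
Let $s$ be the continuous, odd, $1$-periodic function that equals $1/2-x$ on $[\omega,1-\omega]$ and is linear on $[-\omega,\omega]$. Put $\psi_0=\mathbf e(s/N)$. Its Fourier coefficients are real, since $s$ is odd, and $\hat\psi_0(0)\geq\cos(\pi/N)\geq1-\eta$. The derivative $s'$ has two jumps of size $1/(2\omega)$ per period, and $\int_0^1s'^2\leq1/(2\omega)$. The total variation of $\psi_0'$ over a period is therefore at most
\[
\frac{2\pi}{N\omega}+\frac{(2\pi)^2}{2N^2\omega}\leq\frac{4\pi}{N\omega}.
\]
Two integrations by parts give
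\begin{equation}\label{eq:coeff}
|\hat\psi_0(l)|\leq\frac1{\pi N\omega l^2}\leq\frac{\eta\omega}{\pi l^2},\qquad l\neq0 .
\end{equation}
We remove the negative coefficients by adding a multiple of the spike $\Delta(x)=(1-\|x\|_{\mathbb T}/\omega)_+^2$. For $l\neq0$ and $y=2\pi\omega|l|$,
\[
\hat\Delta(l)=4\omega\,\frac{y-\sin y}{y^3}\geq\frac\omega{2l^2}.
\]
The inequality follows from $y-\sin y\geq2y^3/15$ for $y\leq2$, and from $y-\sin y\geq y/2$ and $\omega\leq1/\pi$ for $y\geq2$. By \eqref{eq:coeff}, the function $\psi=(\psi_0+\eta\Delta)/(1+\eta)$ has nonnegative summable Fourier coefficients. Their sum is $\psi(0)=1$, and $\hat\psi(0)\geq(1-\eta)/(1+\eta)\geq1-2\eta$.

Set $F(u)=\mathbf e(u)\psi(Nu)$, so that $p_{1+Nl}=\hat\psi(l)$ and all other $p_n$ vanish. If $Nu=a+x$ with $x\in[\omega,1-\omega]$, then $F(u)=\mathbf e\bigl((a+1/2)/N\bigr)/(1+\eta)$, which does not depend on $x$.
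\end{proof}

Let $\delta_j$ be the standard basis of $\R^G$, and let $J_t$ be the shift $(J_ty)(j)=y(j+t)$. With the coefficients of Lemma~\ref{lem:stair}, define
\[
\Gamma_d=\sum_np_nJ_{nd},\qquad d\in G .
\]
Then $\Gamma_d^\top=\Gamma_{-d}$, and the Fourier vector of frequency $\xi\in G$ is an eigenvector of $\Gamma_d$ with eigenvalue $F(\xi d/M)$.

\begin{lemma}[A small invariant subspace]\label{lem:subspace}
Let $m\geq1$ be an integer, $\omega=\eta/m^2$, and $C,D\subseteq G$ with $|D|\leq m$. There is a subspace $\mathcal N\subseteq\R^G$ that contains $\delta_j$ for $j\in C$, is invariant under $\Gamma_d$ for $d\in D-D$, and satisfies
\[
\dim\mathcal N\leq\eta M+|C|(Nm)^m .
\]
\end{lemma}

\begin{proof}
Call $\xi\in G$ \emph{bad} if $0<\|N\xi(t-t')/M\|_{\mathbb T}<\omega$ for some $t,t'\in D$, and \emph{good} otherwise. For a fixed pair and uniform $\xi$, the point $N\xi(t-t')/M$ is uniform on a finite subgroup of $\mathbb T$. A subgroup of order $q$ has at most $2\omega q$ nonzero points within distance $\omega$ of zero. There are at most $m^2/2$ unordered pairs of distinct offsets, so at most $\eta M$ frequencies are bad.

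For good $\xi$ and $t\in D$, write $\xi t/M\equiv(a_t+r_t)/N$ modulo one, with $a_t\in\{0,\dots,N-1\}$ and $r_t\in[0,1)$. The \emph{type} of $\xi$ consists of the integers $a_t$ and the ordering of the $r_t$, including ties. There are at most $N^mm^m$ types. Since $\xi$ is good, $|r_t-r_{t'}|$ is zero or lies in $[\omega,1-\omega]$. By Lemma~\ref{lem:stair}, the eigenvalue $F(\xi(t-t')/M)$ is therefore determined by $a_t-a_{t'}$ and the sign of $r_t-r_{t'}$. Thus each $\Gamma_d$ with $d\in D-D$ acts as a scalar on the span of the Fourier vectors of one type.

Take the complex span of the bad Fourier vectors and of the projections of the $\delta_j$, $j\in C$, onto each of these spans. This space contains all $\delta_j$ with $j\in C$, is invariant under the $\Gamma_d$, and obeys the dimension bound. Its intersection with $\R^G$ has the required properties.
\end{proof}

\begin{theorem}[Lower bound for random designs]\label{thm:lower}
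Let $\rho\geq1$ satisfy $2\rho\mu(I)\leq k$, and put $m=\lfloor2\rho\rfloor$. Then, for every $\eta\in(0,1/4]$,
\[
\Er(I,\rho)\geq1-4\eta-\frac{m^2}R\Bigl(\frac{2m^5}{\eta^3}\Bigr)^m .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stair} with $\omega=\eta/m^2$ and $N=\lceil m^4/\eta^3\rceil$.

\emph{The models.} Let $\zeta^{(n)}$, $n\in\Z$, be independent standard Gaussian vectors in $\R^G$, and put
\[
\zeta=\zeta^{(1)},\qquad\Xi_t=\sum_n\sqrt{p_n}\,J_{nt}\zeta^{(n)} .
\]
The family $(\Xi_t,\zeta_t)_t$ is centered Gaussian. Its law is shift-invariant, because a shift by $s$ amounts to replacing each $\zeta^{(n)}$ by $J_{ns}\zeta^{(n)}$. Moreover,
\begin{equation}\label{eq:cov}
\E[\Xi_t\Xi_{t'}^\top]=\Gamma_{t-t'},\qquad\E[\Xi_t\zeta_x]=\sqrt{p_1}\,\delta_{x-t}.
\end{equation}
For an orthogonal matrix $O$ on $\R^G$, let $W_t=\Phi(O\Xi_t)$, where the normal distribution function $\Phi\colon\R\to(0,1)\subset\mathbb T$ acts on each coordinate. Lemma~\ref{lem:hide} gives a model, which we call model $O$. These models do not depend on the design.

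Since $\mu(I)<k$, we have $D(I)=\{0\}$. By Lemma~\ref{lem:hide}, conditioning $\zeta_j$ on $Z_I$ is then the same as conditioning it on $(W_0,\zeta_I)$. The pairs $(\Xi_0(j),\zeta_j)$ are independent across $j$. In model $O$ we therefore have
\begin{equation}\label{eq:target}
\E[\zeta_j\mid Z_I]=\sqrt{p_1}\,\Xi_0(j)=\sqrt{p_1}\,\bigl\langle\Phi^{-1}(W_0),O\delta_j\bigr\rangle,\qquad j\notin I .
\end{equation}
Here $\Phi^{-1}(W_0)$ is a standard Gaussian vector, and it is the same function of $Z_I$ for every $O$.

\emph{An invisible reflection.} Fix a learner and a design of overhead at most $\rho$. Lemma~\ref{lem:offsets} gives $|D|\leq m$ and $|C|\leq\rho km\leq m^2k$. Let $\mathcal N$ be the subspace from Lemma~\ref{lem:subspace}, and let $Q$ act as $1$ on $\mathcal N$ and as $-1$ on $\mathcal N^\perp$. The family $(\Gamma_d)_{d\in D-D}$ is closed under transposition, so it also preserves $\mathcal N^\perp$. Hence
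\[
Q\Gamma_{t-t'}Q^\top=\Gamma_{t-t'},\qquad Q\delta_{x-t}=\delta_{x-t}\qquad(t,t'\in D,\ x\in H).
\]
By \eqref{eq:cov}, the law of $(W_D,\zeta_H)$ is the same in models $O$ and $OQ$, so \eqref{eq:twopoint} applies. By \eqref{eq:target} and $I\subseteq C$, their regression functions satisfy
\[
\sum_j\E|h_j-h'_j|^2\geq p_1\sum_{j\notin I}\|\delta_j-Q\delta_j\|^2=4p_1(M-\dim\mathcal N).
\]
The average of the two excess risks is thus at least
\begin{equation}\label{eq:pair}
\frac{1-2\eta}{1+\eta}\Bigl(1-\frac{\dim\mathcal N}M\Bigr)\geq1-4\eta-\frac{m^2(Nm)^m}R .
\end{equation}

\emph{Averaging.} Let $O$ have the Haar distribution. The matrix $Q$ depends only on the design, so $OQ$ is also Haar distributed. For every fixed design and learner, \eqref{eq:pair} therefore bounds from below the mean over $O$ of the excess risk in model $O$. By Fubini's theorem the same holds for random designs and learners, and some $O$ has at least this expected excess risk. It remains to use $N\leq2m^4/\eta^3$.
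\end{proof}

\subsection{Summary of the bounds}

\begin{corollary}[Main result]\label{cor:main}
Fix $\alpha>0$, let $R=M/k\to\infty$ with $k\geq R^\alpha$, and put $\ell=\log R/\log\log R$. The following hold uniformly in the input set.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $I$, $\ \Er(I,101\,\ell)=o(1)$.
\item For every typical $I$, $\ \Er(I,\ell/11)\geq1-o(1)$.
\item For every $I$, $\ \Ed(I,2\sqrt R+2)=0$.
\item If $\alpha>1/2$ and $R$ is large enough, then $\Ed(I,\rho)\geq1-2\rho^2/R$ for every typical $I$ and every $\rho\geq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $m=\lceil25\ell\rceil$ in Theorem~\ref{thm:upper}. Then $4m+2\leq101\ell$ for large $R$, and
\[
\theta\to0,\qquad\frac{e^m}{\theta^2k}\leq R^{-\alpha+o(1)},\qquad R(2e\theta)^m=R^{-1/24+o(1)} .
\]
Part (c) is Proposition~\ref{prop:exact}. For typical $I$, \eqref{eq:typical} and $M\leq k^{1+1/\alpha}$ give
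\[
\frac k{2\mu(I)}\geq\min\Bigl\{\frac R{18},\frac k{12\log_2M}\Bigr\}\geq R^{\min\{\alpha,1\}-o(1)} .
\]
Theorem~\ref{thm:lower} therefore applies with $\rho=\ell/11$ for large $R$. For fixed $\eta$, its last term is at most $R^{-1/11+o(1)}$. Since $\eta$ is arbitrary, (b) follows. If $\alpha>1/2$, then Theorem~\ref{thm:det} applies to all $\rho\leq\sqrt{R/2}$ for large $R$. For larger $\rho$, (d) is trivial.
\end{proof}

\begin{remark}[Exact and approximate learning]
For typical $I$, Lemma~\ref{lem:offsets} shows that the design in (a) covers a fraction $O(\ell^2/R)$ of the views. Allowing a small error is essential for this. If a random design had expected excess risk exactly zero for every model, the proof of Theorem~\ref{thm:det} would force $C=G$ for each design drawn with positive probability. Under the assumptions of (d), exact learning therefore needs overhead at least $\sqrt{R/2}$ even with randomization.
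\end{remark}

\section{Application to Computed Tomography}

\subsection{Acquisition model}

Let $A_j$ be the parallel-beam Radon transform at angle $2\pi j/M$, acting on square-integrable images supported in the unit disc, and let $\V=L^2(-1,1)$. If the law of $X$ is invariant under rotation by $2\pi/M$, then $Z=(A_jX)_j$ has a shift-invariant law. Assumptions \ref{a1} and \ref{a2} hold when each view is measured through the same unbiased noise mechanism of finite variance, conditionally independently across views and acquisitions. The upper bounds then apply directly. The lower bounds apply as well, because the range conditions of the Radon transform do not exclude their models.

\begin{proposition}[Realization by images]\label{prop:radon}
Let $M$ be odd and $b\geq1$. There is a linear isometry $\iota\colon\R^b\to L^2(-1,1)$ with the following property. For every $Z$ in $(\R^b)^G$ with shift-invariant law, there is a random real-valued smooth image $X$, supported in the unit disc and invariant in law under rotation by $2\pi/M$, such that $A_jX=\iota Z_j$ for all $j$. Consequently, for odd $M$, Theorems~\ref{thm:det} and~\ref{thm:lower} remain true when the models are restricted to sinograms of such images.
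\end{proposition}

\begin{proof}
We use the classical construction of functions invisible from finitely many directions. Let $\partial$ be the product of the derivatives along the ray directions of the views $j\neq0$. For smooth $\varphi$ compactly supported in the open disc,
\[
A_j\partial\varphi=0\quad(j\neq0),\qquad A_0\partial\varphi=c\,(A_0\varphi)^{(M-1)},
\]
where $c=\pm\prod_{j\neq0}\sin(2\pi j/M)$ is nonzero because $M$ is odd. The functions $A_0\varphi$ span an infinite-dimensional space, and differentiation is injective on compactly supported functions. We can therefore choose $\psi_1,\dots,\psi_b$ in the range of $\partial$ such that the $A_0\psi_a$ are orthonormal. Let $\psi_{a,j}$ be $\psi_a$ rotated by $2\pi j/M$, and put
\[
\iota z=\sum_az_aA_0\psi_a,\qquad X=\sum_{j\in G}\sum_{a=1}^bZ_{j,a}\psi_{a,j}.
\]
Then $A_jX=\iota Z_j$, and rotating $X$ shifts $Z$. Projecting each predicted view onto the range of $\iota$ cannot increase the excess risk, so both lower bounds transfer.
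\end{proof}

\subsection{Scope of the results}

The results concern the number of views per training scan at the population level. We give no bound on the number of training samples and report no experiments. The error in Theorem~\ref{thm:upper} decays only like $m^{-1/24}$, so the theorem gives no useful guarantee at the sizes of present CT scanners.

The lower bounds are worst-case statements. Their models are noise-free, have views of dimension $1+2kM$, and store information in components of small amplitude. The images of Proposition~\ref{prop:radon} may take negative values. Further assumptions, such as a fixed noise level, few detector bins or additional symmetries, may reduce the overhead. The lower bounds also require small self-overlap of $I$. Some such restriction is necessary, as the overhead $1+R/k$ of ELIPPS for equispaced views shows.

\section{Conclusion}

Under cyclic symmetry, the need for coverage depends on how the design is chosen. For a design that must work for all distributions at once, coverage is necessary for every learner. For a design drawn once, independently of the distribution, approximate learning is possible with almost no coverage. For typical input sets in the regimes of Corollary~\ref{cor:main}, the optimal overheads are of order $\sqrt R$ and $\log R/\log\log R$, respectively. Open questions include the leading constant, the number of training samples needed near the threshold, and the optimal overhead for noncommutative groups such as the rotations of three-dimensional tomography.

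\end{document}
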